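# A Short Convergence Proof for the Integer Ray Method, with a Safeguard for Constraints Through the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Porumbel's Integer Ray Method (IRM) maximizes $b^\top x$ over $x\ge 0$, subject to finitely many rational constraints $a^\top x\le c_a$ with $c_a\ge 0$, by projecting the origin along integer rays. Its main theorem asserts that the method stops for every tolerance $\epsilon>0$. We give a short proof based on one inequality: a rounded ray aimed at the current outer solution either is blocked at the origin, or separates that solution, or nearly matches its value. The proof covers the unmodified method when all $c_a$ are positive, sign constraints aside. It covers all $c_a\ge0$ once a one-line safeguard is added. Some change is unavoidable in the latter case, since the unmodified method never stops on an LP with three variables and one zero right-hand side. The feasible region may be unbounded and $b$ may be irrational.

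## 1 Introduction

Cutting-plane methods and Column Generation both deal with Linear Programs (LPs) whose constraints are too numerous to list. We consider

$$\max\{b^\top x:\ x\in\mathcal P\},\qquad \mathcal P=\{x\in\mathbb R^n:\ a^\top x\le c_a\ \ \forall [c_a,a]\in\overline{\mathcal A}\},\tag{1.1}$$

where $b\in\mathbb R^n\setminus\{0\}$ and $\overline{\mathcal A}$ is a finite set of rational *rows* with $c_a\ge0$. The sign constraints $-x_j\le0$ are counted among the rows.

The IRM [4] keeps a feasible point on an integer ray, together with an optimal solution $u$ of a relaxation of (1.1). It improves them by trying integer rays that pass near the segment between the two. Theorem 2 of [4] states that, for any $\epsilon>0$, the method needs finitely many steps to reach a gap of at most $\epsilon$ or to detect unboundedness.

Taken literally, this statement is false when zero right-hand sides are allowed (Appendix A). We prove it in two forms:

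- **(a)** for the unmodified method, when $c_a>0$ for every row other than the sign constraints;
- **(b)** for every LP (1.1), provided that the method falls back on its own routine for exceptional cases whenever the first ray of a list cannot leave the origin.

### 1.1 Context and Related Ideas

#### 1.1.1 The Original Proof

The only earlier convergence proof for the IRM that we know is that of [4, §§2.3.2–2.4.3]. We follow the numbering and pseudocode of the author's manuscript. That proof treats two exceptional cases separately. It then uses a box around an infeasible $u$ to show that fine enough rays separate $u$, and deduces that $u$ becomes optimal. A final continuity argument makes the lower bound approach $u$. This last argument is the one that fails in Appendix A.

**Our proof never asks whether $u$ is feasible.** Once the cuts have ceased, the returned rows all hold at $u$, and this alone forces the gap to close (Proposition 2). One inequality thus replaces the box theorem and the continuity argument, and the two exceptional cases are settled together.

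We keep three observations from [4]: there are finitely many cuts, the pivot ray never repeats, and some multiple of $u$ is integer. The count of pivots in [4] tacitly needs $\mathcal P$ to be bounded. Proposition 1 removes this need.

#### 1.1.2 Line Searches and Column Generation

A line search aimed *exactly* at the outer solution either separates it or reaches it. This fact underlies Veinott's supporting hyperplane method [8] (see also [7]) and Projective Cutting-Planes [5]. In in-out separation [1] and dual price smoothing [3], a query that fails to cut the outer solution likewise improves the inner bound. Proposition 2 is a version of this principle for rounded rays. Its proof shrinks a point until it is feasible, as in Farley's bound [2].

### 1.2 Paper Organization

Section 2 recalls the method and states the safeguard. Section 3 contains the whole proof, whose only external tool is LP duality. Section 4 concludes, and Appendix A gives the counterexample.

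## 2 The Integer Ray Method

We write $\|\cdot\|$ for the maximum norm. Rescaling a row does not change $\mathcal P$, so we assume that every $a$ is an integer vector.

### 2.1 The Intersection Sub-problem

**Definition 1.** *Given $q\in\mathbb Z^n$, the intersection sub-problem returns*

$$t(q)=\sup\{s\ge0:\ sq\in\mathcal P\}=\min\Big\{\frac{c_a}{a^\top q}:\ [c_a,a]\in\overline{\mathcal A},\ a^\top q>0\Big\}$$

*and a* first-hit row*, i.e., a row attaining this minimum. If no row has $a^\top q>0$, then $t(q)=\infty$ and no row is returned. The ray $q$ is* blocked *if $t(q)=0$. Its* value *is $v(q)=\sup\{b^\top(sq):\ s\ge0,\ sq\in\mathcal P\}$.*

Thus $v(q)=t(q)\,b^\top q$ if $b^\top q>0$, and $v(q)=0$ otherwise.

The method stores an integer *pivot* $r$ with $b^\top r>0$, and a set $\mathcal A\subseteq\overline{\mathcal A}$ containing the sign constraints. We write $t=t(r)$. The inner solution is $tr$ and the lower bound is $v(r)$.

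The *outer solution* $u$ (called $\mathbf x_{\rm ub}$ in [4]) is the rational vector obtained by maximizing $b^\top x$ subject to the rows of $\mathcal A$. It is either an optimal *vertex* or an extreme *direction* with $b^\top u>0$, and it changes only when $\mathcal A$ changes. A row *cuts* $u$ if $a^\top u>c_a$ (for a vertex) or $a^\top u>0$ (for a direction). No row of $\mathcal A$ cuts $u$.

### 2.2 The Ray Lists

**The exceptional list** is used if $u$ is a direction or $t=0$. Let $D$ be the least positive integer with $Du\in\mathbb Z^n$. The list consists of the rays $\lfloor iu\rfloor$, $i=1,\dots,D$, that satisfy $b^\top\lfloor iu\rfloor>0$. We will have $b^\top u>0$ whenever it is used, so its last ray is $Du$.

**The standard list** is used otherwise. Put $\Delta=u-tr$. The point $r+\beta\Delta$ equals $r$ for $\beta=0$ and $u/t$ for $\beta=1/t$. Algorithm 2 of [4] takes

$$\beta=\frac{\sigma+k}{\|\Delta\|},\qquad k=0,1,2,\dots,$$

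up to and including the first $\beta>1/t$. Here $\sigma=\frac12$ or $\sigma=\frac32$, according to whether a chosen entry of $\Delta$ of largest absolute value is positive or negative. Each $\beta$ gives the ray $\lfloor r+\beta\Delta+\frac12\mathbf 1\rfloor$.

The last of these rays is moved to the front, and we call it the *leading ray*. It is the rounding of

$$\frac ut+\theta\,\frac{\Delta}{\|\Delta\|}\qquad\text{for some }\theta\in(0,\tfrac32].\tag{2.1}$$

In particular, it lies within distance 2 of $u/t$.

### 2.3 One Round of the Method

The first pivot is $b$ or a rounding of it; any integer $r$ with $b^\top r>0$ will do. Its first-hit row, if any, is put in $\mathcal A$. Fix an integer $\lambda\ge2$. The method repeats the following *round*.

1. Stop if $v(r)=\infty$, or if $u$ is a vertex and $b^\top u-v(r)\le\epsilon$.
2. Build the appropriate list. *Try* its rays $q$ in order, i.e., solve their sub-problems, until one of them gives at least one of the following:
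   - a **cut**: the first-hit row of $q$ cuts $u$, and is added to $\mathcal A$;
   - an **improvement**: $v(q)>v(r)$, and $q$ becomes the pivot, possibly after division by a common divisor of its entries.
3. If no ray gives either, perform a **refinement** $r\leftarrow\lambda r$. This keeps $v(r)$ and divides $t$ by $\lambda$.

This is Algorithm 1 of [4], with the stopping test applied to the current bounds before each list is built. The test has to be read in this way. The printed loop reaches it only after an update, and no update is possible when both solutions are already optimal.

Form (b) of the result adds one rule.

> **Safeguard.** If the leading ray is blocked and gives no cut, continue the round with the exceptional list instead of the rest of the standard list.

## 3 Finite Convergence

### 3.1 Coarse Pivots Yield Finitely Many States

**Proposition 1.** *Suppose that $b^\top x$ is bounded above on $\mathcal P$, and let $\delta>0$. The pair $(t(r),v(r))$ takes finitely many values over all $r\in\mathbb Z^n$ with $b^\top r>0$ and $t(r)\ge\delta$.*

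*Proof.* Since $\delta r\in\mathcal P$, each $a^\top r$ is an integer no larger than $c_a/\delta$. The step $t(r)$ is finite, so it equals $c_a/a^\top r$ for a row with $a^\top r>0$. It therefore takes finitely many values.

By LP duality [6, Ch. 7], an objective that is bounded above on a non-empty polyhedron is a non-negative combination of the constraint normals. So we can fix some rows and weights $y_a>0$ with $b=\sum y_a a$. The sum $\sum y_a\,a^\top r=b^\top r$ is positive and its terms are bounded above, so they are also bounded below. Hence $b^\top r$ takes finitely many values, and so does $v(r)=t(r)\,b^\top r$. □

### 3.2 Fine Rays Close the Gap

Let $M$ be the largest ratio $\|a\|_1/c_a$ over the rows with $c_a>0$, or $0$ if there are none.

**Proposition 2.** *Let $b^\top u\ge0$, $t>0$ and $\|q-u/t\|\le2$. If $q$ is not blocked and its first-hit row, if any, satisfies $a^\top u\le c_a$, then*

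$$v(q)\ \ge\ b^\top u-Kt,\qquad\text{where } K=2\big(\|b\|_1+M\,b^\top u\big).$$

*Proof.* As $q$ is not blocked, its first-hit row has $c_a>0$. Therefore

$$a^\top(tq)\le a^\top u+2t\|a\|_1\le c_a(1+2Mt),$$

which means that $t(q)\ge t/(1+2Mt)$. The latter also holds if there is no first-hit row. So $tq/(1+2Mt)$ is feasible, and

$$v(q)\ \ge\ \frac{b^\top u-2t\|b\|_1}{1+2Mt}\ =\ b^\top u-\frac{Kt}{1+2Mt}\ \ge\ b^\top u-Kt.\qquad\square$$

### 3.3 Termination of the Whole Process

**Theorem 1.** *Let $\epsilon>0$, and assume one of the following:*

*(a) the method is unmodified, and $c_a>0$ for every row other than the sign constraints;*

*(b) the safeguard is used, and the $c_a\ge0$ are arbitrary.*

*Then the IRM stops after finitely many sub-problems. It either proves (1.1) unbounded or returns a feasible point whose value is within $\epsilon$ of the optimum.*

*Proof.* The output is correct, because $v(r)$ is a lower bound on the optimum and $b^\top u$ is an upper bound when $u$ is a vertex. Each round tries finitely many rays. Suppose that there are infinitely many rounds. We may discard finitely many initial rounds whenever convenient.

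**Step 1: the outer solution freezes.** Each cut adds a new row, so we may assume that there are no cuts and that $u$ is fixed. After a ray $q$ is tried, the lower bound is at least $v(q)$, and yet the method does not stop. Hence every tried ray satisfies:

> $(\ast)$ no returned row cuts $u$; $v(q)<\infty$; and $v(q)<b^\top u-\epsilon$ if $u$ is a vertex.

**Step 2: the exceptional list falls out of use.** The ray $Du$ cannot satisfy $(\ast)$. If $u$ is a direction, either $v(Du)=\infty$ or the first-hit row cuts $u$. If $u$ is a vertex and no returned row cuts it, then $t(Du)\ge1/D$, so $v(Du)\ge b^\top u$.

Thus $Du$ is never tried, and each use of the exceptional list ends with an improvement by some $\lfloor iu\rfloor$ with $i<D$. A given ray can improve the lower bound only once. We may therefore assume that this list is never used. In particular, $t>0$, $u$ is a vertex, and $b^\top x$ is bounded above on $\mathcal P$.

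**Step 3: the step length tends to zero.** Each round either raises $v(r)$, or keeps it and lowers $t$. So no pair $(t(r),v(r))$ occurs twice, and Proposition 1 gives $t\to0$.

**Step 4: the leading ray is always blocked.** We may now assume that $Kt\le\epsilon$. By Proposition 2 and $(\ast)$,

$$\text{every tried ray within distance 2 of } u/t \text{ is blocked.}\tag{3.1}$$

The leading ray is always tried, so it is always blocked. Under (b), the safeguard then calls the exceptional list, contradicting Step 2. This proves case (b).

**Step 5: sign constraints cannot block it forever.** Under (a), a ray is blocked only if it has a negative entry. It remains to show that the leading ray is eventually non-negative.

The gap $b^\top\Delta$ exceeds $\epsilon$, so $\|\Delta\|>\epsilon/\|b\|_1$. For small $t$, the standard list therefore uses some $\beta\le1/t$. The last such $\beta$ gives a ray within distance 2 of $u/t$. This ray is non-negative, being the rounding of a point between $r\ge0$ and $u/t\ge0$. By (3.1) it is never tried, so the list is never exhausted and refinements cease.

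Now consider entry $j$ of (2.1).

- If $u_j>0$, this entry tends to $+\infty$.
- If $u_j=0$, then $\Delta_j=-tr_j\le0$, so no listed ray has its $j$-th entry above the integer $r_j$. Without refinements, $r_j$ never increases. Hence $\Delta_j\to0$, and the entry $\theta\Delta_j/\|\Delta\|$ eventually rounds to $0$.

The leading ray is thus eventually non-negative, contradicting Step 4. □

## 4 Conclusions

An endless run of the IRM would have a fixed outer solution and ever finer rays aimed at it. Such rays close the gap unless they are blocked at the origin. Sign constraints cannot block them forever, and the safeguard deals with all other rows through the origin. This gives finite convergence for the unmodified method when the other right-hand sides are positive, and for the safeguarded method on every LP (1.1).

The argument also says how fine the rays need to be. When $u$ is a vertex and $0<t\le\epsilon/K$, an unblocked leading ray yields a cut or ends the run.

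## A A Small LP on Which the Unmodified Method Never Stops

Take $0<\epsilon<\frac13$ and consider

$$\max\{x_1+2x_2+3x_3:\ \ x_1+x_2-x_3\le0,\ \ x_3\le1,\ \ x\ge0\}.$$

The data are integer and the origin is feasible, as [4] requires. The region is bounded, with vertices $0$, $(0,0,1)$, $(1,0,1)$ and $(0,1,1)$. The last one is the unique optimum, of value $5$.

**Start.** The pivot is $r=b=(1,2,3)$. Its first-hit row is $x_3\le1$, with $t=\frac13$ and $v(r)=\frac{14}3$.

**First round.** The outer solution is a direction along the first or second axis. The first ray of the exceptional list lies on that axis and is blocked by $x_1+x_2-x_3\le0$, which gives a cut. All rows are now in $\mathcal A$, so $u=(0,1,1)$.

**Later rounds.** Suppose that $r=\lambda^m(1,2,3)$, as is the case at first with $m=0$. Then $tr=(\frac13,\frac23,1)$ and $\Delta=(-\frac13,\frac13,0)$. For either value of $\sigma$, every point to be rounded has the form $r+(k+\frac12)(-1,1,0)$ with $k\in\mathbb Z$. Its rounding is

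$$q=r+(-k,\ k+1,\ 0),\qquad\text{so that}\qquad q_1+q_2-q_3=1>0.$$

Every listed ray is therefore blocked and gives no improvement. No ray gives a cut either, since $u$ is feasible. The round ends with a refinement, and the same situation recurs with $m+1$ in place of $m$. The gap stays at $\frac13$ forever.

With the safeguard, the second round tries the ray $u=(0,1,1)$ and reaches the optimum.
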